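# A Simple Proof of the Loss Gap Theorem: Post-Processing for Counterfactual Equalized Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishler, Kennedy, and Chouldechova post-process a risk assessment instrument to satisfy approximate counterfactual equalized odds by solving a linear program with estimated coefficients. Their main theorem says that the loss of the resulting predictor approaches the optimal fair loss at the rate at which the coefficients are estimated. Their proof relies on Shapiro's limit theory for stochastic programs.

We give a short, self-contained proof. Its one geometric ingredient is that a convex set meeting all four quadrants of the plane contains the origin. It uses no duality, differentiability, or weak convergence. It covers every rate and every fairness tolerance, including zero, and it yields a finite-sample inequality. It also isolates one degenerate case in which a feasibility property used in the original proof must be stated as a hypothesis.

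For the estimators those authors propose, a separate short argument gives a constant that depends on neither the distribution nor the tolerances.

## 1 Introduction

A risk assessment instrument is meant to predict what would happen to a person in the absence of an intervention. Its error rates should therefore be measured against a potential outcome [2]. Mishler, Kennedy, and Chouldechova [6], henceforth MKC, showed how to bring these error rates close across two groups by randomizing an existing predictor. The best randomization solves a linear program (LP) with unknown coefficients, so in practice one solves an estimated LP.

The central guarantee for this procedure is MKC's Theorem 1, on the *loss gap*: errors of order $1/f(n)$ in the coefficients change the loss by order $1/f(n)$. The difficulty is that the constraints are estimated too, so the solution of either LP may be infeasible for the other. MKC handle this with a general theorem on the limiting distribution of optimal values [9].

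We instead move a feasible point of either LP into the other, by mixing in a small amount of another predictor. Outside one degenerate case, such mixing can push the two fairness disparities in any direction. In the degenerate case, a constant predictor already does the job.

We first fix notation (§2), review earlier work (§3), and give an example that any proof must account for (§4). We then state the loss gap theorem and derive MKC's rates for loss and unfairness (§5). The proof of the main theorem is Appendix B.1.

## 2 Notation and fairness definitions

We work in MKC's setting. The data are $Z=(A,X,D,S,Y)\sim\mathbb P$. The group $A$, decision $D$, input predictor $S$, and outcome $Y$ are binary, and $X$ is a vector of covariates. Write $Y^0,Y^1$ for the potential outcomes. So that the rates below are defined, each event $\{A=a,Y^0=y\}$ has positive probability.

A vector $\theta=(\theta_{0,0},\theta_{0,1},\theta_{1,0},\theta_{1,1})$ in $\Theta=[0,1]^4$ defines a *derived predictor* $S_\theta$, which uses independent randomness to output 1 with probability $\theta_{A,S}$. We write $\mathbf 1=(1,1,1,1)$. The four *rates* of $\theta$ are the counterfactual false and true positive rates
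$$
x_a(\theta)=\mathbb P(S_\theta=1\mid Y^0=0,A=a),\qquad y_a(\theta)=\mathbb P(S_\theta=1\mid Y^0=1,A=a).
$$

**Definition 1.** Given tolerances $\epsilon^+,\epsilon^-\in[0,1]$, the predictor $S_\theta$ satisfies *approximate counterfactual equalized odds* if
$$
G(\theta):=\big(x_0(\theta)-x_1(\theta),\;y_0(\theta)-y_1(\theta)\big)
$$
lies in the rectangle $K:=[-\epsilon^+,\epsilon^+]\times[-\epsilon^-,\epsilon^-]$.

**Definition 2.** Given weights $w^+,w^-\ge0$, the *loss* of $S_\theta$ is its weighted classification error,
$$
L(\theta)=\sum_{a}\Big\{w^+\,\mathbb P(A=a,Y^0=0)\,x_a(\theta)+w^-\,\mathbb P(A=a,Y^0=1)\,\big(1-y_a(\theta)\big)\Big\}.
$$

Put $w=\max\{w^+,w^-\}$. The four probabilities in the loss sum to one, so
$$
\text{changing each rate by at most } t \text{ changes } L \text{ by at most } wt. \tag{1}
$$

## 3 Related work

### 3.1 Post-processing

The LP and its description through false and true positive rates originate with Hardt, Price, and Srebro [3]. Woodworth et al. [11] analyze a sample version in which the constraints are relaxed by an amount comparable to the sampling error. They also show that a predictor violating equalized odds by $\alpha$ can be made exactly fair at a cost of $\alpha$ in 0–1 loss. That lemma is the closest antecedent of our argument in the fairness literature. We also need to move in the opposite direction, into the estimated constraints, and we may not relax them.

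Morgan and Pass [7] learn a nearly optimal, approximately fair post-processor from samples. Xian and Zhao [12] give a sensitivity analysis for a much broader class of problems, with an excess risk bound that worsens as the tolerance shrinks. Mixing with a group-specific coin to reach prescribed rates, which we use for Theorem 3, is an established device; see for example Jiang and Dobriban [4].

### 3.2 Programs with estimated constraints

MKC's proof rests on Shapiro [9], who combines directional differentiability of the optimal value, expressed through Lagrange multipliers, with a functional delta method. To apply that result, MKC take the rescaled estimation errors to converge in distribution. Kim, Kennedy, and Zubizarreta [5] likewise use stochastic programming theory for related counterfactual problems.

The idea behind our nondegenerate case is classical. Robinson [8] showed that a linear system is stable when it is *regular*, which here means that $0$ is interior to $G(\Theta)-K$. We do not invoke his theorem. We determine when regularity holds for this LP, prove the stability we need by a planar argument, and treat the irregular case directly. Voronin [10] discusses the inconsistency of plug-in LP values in irregular problems. The example below uses the same mechanism as his Example 3.

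## 4 Motivating example

Let $A$, $S$, and $Y^0$ be independent, with $A$ and $S$ fair coins and $\mathbb P(Y^0=1)=3/4$. Take $D\equiv0$, $w^+=w^-=1$, and $\epsilon^+=\epsilon^-=0$. Then $L(\theta)=3/4-\theta^T\mathbf 1/8$, and both fairness constraints reduce to
$$
h(\theta):=\tfrac12(\theta_{0,0}+\theta_{0,1}-\theta_{1,0}-\theta_{1,1})=0 .
$$
The optimal fair parameter is $\mathbf 1$, with loss $1/4$.

Now suppose the two constraints are estimated as $h(\theta)=0$ and $h(\theta)+\theta^T\mathbf 1/n=0$. The coefficient errors are $O(1/n)$, but the only feasible point is $\theta=0$, with loss $3/4$. The loss gap is $1/2$ for every $n$.

So accurate coefficients alone are not always enough. MKC's proof excludes this example by asserting that $\mathbf 1$ is always feasible, which is true for their estimators. We will need that property only when, as here, both tolerances are zero and $S$ is uninformative in both groups.

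## 5 The loss gap of the derived predictor

### 5.1 Estimand

The target $\theta^*$ is any solution of the *true LP*:
$$
\text{minimize } L(\theta)\quad\text{subject to}\quad\theta\in\Theta,\quad G(\theta)\in K .
$$

### 5.2 Identification

Let $\mu_0=\mathbb E[Y\mid A,X,S,D=0]$ and $\pi=\mathbb P(D=1\mid A,X,S)$. MKC's causal assumptions are:

- **A1 (Consistency).** $Y=DY^1+(1-D)Y^0$.
- **A2 (Positivity).** $\pi\le 1-c$ almost surely, for some $c>0$.
- **A3 (Ignorability).** $Y^0$ is independent of $D$ given $(A,X,S)$.

Let $I_{a,s}$ be the indicator of $\{A=a,S=s\}$, and put $\nu_{a,s}=\mathbb E[I_{a,s}]$ and $m_{a,s}=\mathbb E[I_{a,s}\mu_0]$. Define
$$
\beta_{a,s}=w^+\nu_{a,s}-(w^++w^-)m_{a,s},\qquad
p_a=\frac{\nu_{a,1}-m_{a,1}}{\sum_s(\nu_{a,s}-m_{a,s})},\qquad
q_a=\frac{m_{a,1}}{\sum_s m_{a,s}}, \tag{2}
$$
$$
\beta^+=(1-p_0,\;p_0,\;p_1-1,\;-p_1),\qquad \beta^-=(q_0-1,\;-q_0,\;1-q_1,\;q_1). \tag{3}
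$$
The following identities are due to MKC. Appendix A verifies them.

**Proposition 1.** *Under A1–A3,*
$$
x_a(\theta)=(1-p_a)\theta_{a,0}+p_a\theta_{a,1},\qquad y_a(\theta)=(1-q_a)\theta_{a,0}+q_a\theta_{a,1}. \tag{4}
$$
*Moreover, $G(\theta)=(\theta^T\beta^+,-\theta^T\beta^-)$ and $L(\theta)=\theta^T\beta+w^-\mathbb E[\mu_0]$.*

### 5.3 Estimation

Let $\hat\beta,\hat\beta^+,\hat\beta^-\in\mathbb R^4$ be arbitrary estimates, and set $\hat G(\theta)=(\theta^T\hat\beta^+,-\theta^T\hat\beta^-)$. Let $\hat\theta$ be any solution of the *estimated LP*:
$$
\text{minimize } \theta^T\hat\beta\quad\text{subject to}\quad\theta\in\Theta,\quad \hat G(\theta)\in K .
$$
Both LPs have solutions, since their feasible sets are compact and contain $0$. Define
$$
\delta=\max\big\{\|\hat\beta^+-\beta^+\|_1,\ \|\hat\beta^--\beta^-\|_1\big\},\qquad
\kappa=\max\big\{\epsilon^+,\ \epsilon^-,\ |p_0-q_0|,\ |p_1-q_1|\big\}.
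$$
The degenerate case of §4 is $\kappa=0$. An estimator is *consistent at rate $f(n)$* if its error is $O_{\mathbb P}(1/f(n))$. The results below are proved in Appendix B.

**Theorem 1 (Loss gap).** *Assume A1–A3. If $\kappa=0$, assume also that $\mathbf 1$ is feasible for the estimated LP. Then*
$$
|L(\hat\theta)-L(\theta^*)|\le\|\hat\beta-\beta\|_1+C\delta,\qquad
C=\begin{cases}4w/\kappa&\text{if }\kappa>0,\\ w&\text{if }\kappa=0.\end{cases}
$$
*In particular, if $\hat\beta,\hat\beta^+,\hat\beta^-$ are consistent at rate $f(n)$, then $L(\hat\theta)-L(\theta^*)=O_{\mathbb P}(1/f(n))$.*

**Remark 1.** The last sentence is MKC's Theorem 1. The feasibility of $\mathbf 1$ appears in their proof but not in their statement, and §4 shows that the statement is false without it when $\kappa=0$. For the rate, it suffices that $\mathbf 1$ be feasible with probability tending to one.

The *excess unfairness* of $\hat\theta$ is the largest of $0$, $|\hat\theta^T\beta^+|-\epsilon^+$, and $|\hat\theta^T\beta^-|-\epsilon^-$. MKC's Theorem 2 also has a finite-sample form.

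**Theorem 2 (Excess unfairness).** *Under A1–A3, the excess unfairness of $\hat\theta$ is at most $\delta$.*

Call $\hat\beta^+,\hat\beta^-$ *assembled* if they are obtained by inserting real numbers $\hat p_a,\hat q_a$ into (3). These numbers need not lie in $[0,1]$. MKC's plug-in and doubly robust estimates are both assembled. Assembled estimates satisfy $\hat G(\mathbf 1)=0$, so Theorem 1 always applies to them. For such estimates the dependence on $\kappa$ can also be removed. No other result here relies on this supplement.

**Theorem 3 (Uniform loss gap).** *Assume A1–A3, let $\hat\beta^+,\hat\beta^-$ be assembled, and put $\eta=\max_a\max\{|\hat p_a-p_a|,|\hat q_a-q_a|\}$. Then*
$$
|L(\hat\theta)-L(\theta^*)|\le\|\hat\beta-\beta\|_1+4w\eta .
$$

Finally, we recover MKC's doubly robust rates. Let $\mathbb P_n$ denote the average over $n$ independent copies of $Z$, let $\hat\mu_0,\hat\pi$ be fitted on an independent sample, and put
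$$
\hat\phi=\frac{1-D}{1-\hat\pi}(Y-\hat\mu_0)+\hat\mu_0 .
$$
The doubly robust estimates replace $\nu_{a,s}$ by $\mathbb P_n I_{a,s}$ and $m_{a,s}$ by $\mathbb P_n(I_{a,s}\hat\phi)$ in (2) and (3). Below, $\|\cdot\|$ is the $L_2(\mathbb P)$ norm.

**Corollary 1 (Double robustness).** *Assume A1–A3 and $\hat\pi\le1-\gamma$ for some $\gamma>0$. Suppose that $\|\hat\mu_0-\mu_0\|$ and $\|\hat\pi-\pi\|$ are $o_{\mathbb P}(1)$ and that their product is $O_{\mathbb P}(g(n))$. Then, for the doubly robust estimates, the coefficient errors, the loss gap, and the excess unfairness are all $O_{\mathbb P}(\max\{g(n),n^{-1/2}\})$.*

## 6 Discussion and conclusion

The loss gap theorem follows from a deterministic inequality. Probability enters only when a rate is substituted for the coefficient errors. No limiting distribution is needed, and any tail bound for the coefficients gives a tail bound for the loss gap. Taking $D\equiv0$ gives the same results for observational equalized odds.

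Our proof does not identify a limit law for the estimated optimal value, for which Shapiro's theory remains the appropriate tool. We have also not revisited MKC's separate asymptotic normality result, which concerns the evaluation of a fixed predictor.

## A Proof of Proposition 1

Assumptions A1–A3 give $\mu_0=\mathbb E[Y^0\mid A,X,S]$, so $m_{a,s}=\mathbb P(A=a,S=s,Y^0=1)$. Hence $p_a$ and $q_a$ are the counterfactual false and true positive rates of $S$ in group $a$. Conditioning on $S$ gives (4), and with it the formula for $G$. The cell $(a,s)$ contributes
$$
w^+\theta_{a,s}(\nu_{a,s}-m_{a,s})+w^-(1-\theta_{a,s})m_{a,s}=\theta_{a,s}\beta_{a,s}+w^-m_{a,s}
$$
to the loss. Summing over cells gives the formula for $L$. ∎

## B Proofs of theorems

### B.1 Theorem 1 (Loss gap)

**Lemma 1.** *Under the hypotheses of Theorem 1, if $\theta$ is feasible for one of the two LPs, then some $\theta'$ feasible for the other satisfies $|L(\theta')-L(\theta)|\le C\delta$.*

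*Proof.* Distances in the plane are measured in the maximum norm. The linear maps $G$ and $\hat G$ differ by at most $\delta$ on $\Theta$.

*Case $\kappa=0$.* Here $K=\{0\}$, so $|x_0(\theta)-x_1(\theta)|\le\delta$. Also $y_a=x_a$, so all four rates of $\theta$ are within $\delta$ of $x_0(\theta)$. Take $\theta'=x_0(\theta)\mathbf 1$, whose rates all equal $x_0(\theta)$. It is feasible for both LPs because $0$ and $\mathbf 1$ are, and (1) gives the bound.

*Case $\kappa>0$.* The set $W=G(\Theta)-K$ is convex. It is symmetric about the origin, since $G(\mathbf 1-\xi)=-G(\xi)$ for every $\xi\in\Theta$. It contains $(1,1)=G(1,1,0,0)$, as well as
$$
(\epsilon^+,0),\qquad(0,\epsilon^-),\qquad(p_0,q_0)=G(0,1,0,0),\qquad(p_1,q_1)=-G(0,0,0,1).
$$
One of these four points, say $(u,v)\in[0,1]^2$, has $|u-v|=\kappa$. Averaging it with $-\frac{u+v}2(1,1)\in W$ gives $\frac{u-v}4(1,-1)\in W$. Thus $W$ contains all four points $\frac\kappa4\sigma$ with $\sigma\in\{-1,1\}^2$. Write
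$$
\tfrac\kappa4\,\sigma=G(\theta_\sigma)-k_\sigma,\qquad\theta_\sigma\in\Theta,\quad k_\sigma\in K .
$$

Put $t=4\delta/\kappa$, so that $C\delta=wt$. If $t>1$, then $\theta'=0$ works by (1). Otherwise let $\Theta_t=(1-t)\theta+t\Theta\subseteq\Theta$. By (1), every point of $\Theta_t$ has loss within $wt$ of $L(\theta)$, so it suffices to find one that is feasible.

Let $H\in\{G,\hat G\}$ be the map of the LP we wish to enter, and let $k\in K$ be the value of the other map at $\theta$. For each $\sigma$, the convex set $H(\Theta_t)-K$ contains
$$
z_\sigma=(1-t)\underbrace{\big(H(\theta)-k\big)}_{\text{within }\delta\text{ of }0}\;+\;t\underbrace{\big(H(\theta_\sigma)-k_\sigma\big)}_{\text{within }\delta\text{ of }\kappa\sigma/4}.
$$
This point is within $\delta$ of $t\kappa\sigma/4=\delta\sigma$, so it lies in the closed quadrant with signs $\sigma$.

The segment joining the two upper points $z_\sigma$ meets the vertical axis at or above the origin. The segment joining the two lower points meets it at or below the origin. By convexity, $0\in H(\Theta_t)-K$. That is, $H(\theta')\in K$ for some $\theta'\in\Theta_t$. ∎

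*Proof of the theorem.* Apply Lemma 1 to $\hat\theta$. The resulting $\theta'$ is feasible for the true LP, so
$$
L(\theta^*)\le L(\theta')\le L(\hat\theta)+C\delta .
$$
Next apply it to $\theta^*$. The resulting $\theta''$ is feasible for the estimated LP, so $(\hat\theta-\theta'')^T\hat\beta\le0$. Therefore
$$
L(\hat\theta)-L(\theta^*)\le(\hat\theta-\theta'')^T\beta+C\delta\le(\hat\theta-\theta'')^T(\beta-\hat\beta)+C\delta\le\|\hat\beta-\beta\|_1+C\delta .
$$
The rate follows because $C$ does not depend on $n$. ∎

### B.2 Theorem 2 (Excess unfairness)

For either sign, $|\hat\theta^T\beta^\pm|\le|\hat\theta^T\hat\beta^\pm|+\delta\le\epsilon^\pm+\delta$. This is MKC's argument, stated deterministically. ∎

### B.3 Theorem 3 (Uniform loss gap)

By the last step of B.1, it suffices to prove Lemma 1 with $4w\eta$ in place of $C\delta$.

Define *estimated rates* by inserting $\hat p_a,\hat q_a$ into (4), and extend both kinds of rates linearly to $\mathbb R^4$. On $\Theta$, each estimated rate is within $\eta$ of the true one. Let $x_a,y_a$ now denote the rates of $\theta$ in the LP for which it is feasible, and $x_a',y_a'$ its rates in the other LP, which we call the target. The construction below treats the two kinds of error symmetrically, so we may assume $\epsilon^+\le\epsilon^-$.

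Put $d_a=y_a-x_a$ and $d_a'=y_a'-x_a'$, and let $T(d)=\operatorname{sign}(d)\max\{|d|-2\eta,0\}$ be the usual soft threshold. Since $|d_a-d_a'|\le2\eta$, we can write $T(d_a)=t_ad_a'$ with $t_a\in[0,1]$. Define
$$
\xi_{a,s}=x_a+t_a(\theta_{a,s}-x_a'),\qquad\theta'=\frac{\xi+\eta\mathbf 1}{1+2\eta}.
$$

*The fairness constraints hold.* The target rates of $\xi$ are $x_a$ and $x_a+T(d_a)$. Its two disparities are therefore $x_0-x_1$ and $x_0-x_1+T(d_0)-T(d_1)$. Since $T$ is nondecreasing and 1-Lipschitz, the second lies between $x_0-x_1$ and $y_0-y_1$, and hence in $[-\epsilon^-,\epsilon^-]$. Passing to $\theta'$ divides both disparities by $1+2\eta$.

*The point $\theta'$ lies in $\Theta$.* One of $x_a,x_a'$ is a true rate $c_a\in[0,1]$, and the other is within $\eta$ of it. So $\xi_{a,s}$ is within $\eta$ of $t_a\theta_{a,s}+(1-t_a)c_a\in[0,1]$. Thus $\xi\in[-\eta,1+\eta]^4$ and $\theta'\in\Theta$.

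*The loss changes by at most $4w\eta$.* The target rates of $\xi$ in group $a$ lie between $x_a$ and $y_a$, hence in $[-\eta,1+\eta]$. On this interval the map $z\mapsto(z+\eta)/(1+2\eta)$ moves points by at most $\eta$. Since $|T(d_a)-d_a|\le2\eta$, the target rates of $\theta'$ are within $3\eta$ of $x_a$ and $y_a$, respectively. One side of this comparison consists of true rates, and the other is within $\eta$ of true rates. So the true rates of $\theta$ and $\theta'$ differ by at most $4\eta$, and (1) applies. ∎

### B.4 Corollary 1 (Double robustness)

This is the standard calculation [1, 6]. Condition on the sample used to fit $\hat\mu_0$ and $\hat\pi$. By iterated expectation and Cauchy–Schwarz, the bias of $\mathbb P_n(I_{a,s}\hat\phi)$ as an estimate of $m_{a,s}$ has absolute value
$$
\left|\mathbb E\left[I_{a,s}\frac{(\mu_0-\hat\mu_0)(\hat\pi-\pi)}{1-\hat\pi}\right]\right|\le\gamma^{-1}\|\hat\mu_0-\mu_0\|\,\|\hat\pi-\pi\| .
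$$
Its variance is at most $\|\hat\phi\|^2/n$, where $\|\hat\phi\|\le(1+\|\hat\mu_0\|)/\gamma+\|\hat\mu_0\|=O_{\mathbb P}(1)$. The estimate $\mathbb P_nI_{a,s}$ is unbiased, with variance at most $1/n$.

By Chebyshev's inequality, the estimates of $(\nu,m)$ are consistent, with error $O_{\mathbb P}(\max\{g(n),n^{-1/2}\})$. The denominators in (2) are positive, so the LP coefficients are Lipschitz functions of $(\nu,m)$ near the truth and inherit this rate. Theorems 1 and 2 complete the proof. ∎
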